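# The worst-case error of kernel correlation in translation estimation

Claude

*Autonomous unpublished manuscript*

**Abstract** Chen compared two estimators of the translation between a set of $n$ points and a copy with Gaussian noise: kernel correlation (KC) and Hellinger distance (HD) matching. He concluded that the local mean square error of HD is never larger. We determine how large the gap can be. In every fixed dimension, the worst-case local mean square error of Gaussian KC has exact order $n^{1/3}$, while that of HD has order $1/n$ on every point-set. The ratio can thus reach order $n^{4/3}$, and no more. We also find the exact exponent for a two-parameter family of kernels, including the Matérn kernels of smoothness greater than one. Every twice differentiable Gaussian scale mixture loses a factor of order at least $\sqrt n$ on some point-set, and the multiquadric kernel attains this bound. On the line, the Gaussian lower bound persists for noise up to $n^{-1/6}$ times the kernel scale.

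**Keywords** Kernel correlation · Hellinger distance · maximum mean discrepancy · point set registration

## 1 Introduction

Two point-sets can be aligned without deciding which point corresponds to which. The KC method of Tsin and Kanade [12] maximizes the sum of a kernel over all pairs of points. For rigid motions, this amounts to minimizing an $L^2$ distance between Gaussian mixtures [7], or a maximum mean discrepancy (MMD), a formulation still in active use [5].

Chen [3] weighted the same sum by square roots of estimated correspondences. His HD model is a discrete form of what is now called the Gaussian Hellinger–Kantorovich distance [8]. To compare the methods, he introduced the *local mean square error* (LMSE), the ratio of mean square error to noise variance in the limit of small noise. His comparison favors HD, but does not bound the size of the advantage.

Later analyses treat other models. Briol et al. [1] give asymptotic variances of minimum MMD estimators for independent samples from a fixed distribution. Vural and Frossard [13] bound the translation error for a given smoothed image with noisy intensities. We know of no earlier determination of the worst case over point-sets.

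The goal of this work is to find that worst case for translations. In $\mathbb R^N$, the LMSE of HD is always $N/n$. For KC we prove the following orders.

| Kernel | Largest LMSE over $n$-point sets |
|---|---|
| Gaussian | $n^{1/3}$ |
| Matérn, smoothness $\nu>5/2$ | $n^{1/3}$ |
| Matérn, $1<\nu<5/2$ | $n^{(2\nu-3)/(2\nu+1)}$ |
| $(1+\Vert x\Vert^2)^{-b/2}$, $0<b<1$ | $n^{b/(2+b)}$ |
| $-(1+\Vert x\Vert^2)^{1/2}$ | $n^{-1/2}$, optimal among the kernels (1) below |

In particular, the error of Gaussian KC can *grow* with the number of points. The formula for KC in [3] cannot show this, because it omits a first-order term (Remark 1).

The extremal sets lie on a line. Their density varies so slowly that the objective has bounded curvature, although the density reaches $n^{1/3}$ at the center. A bounded number of extra points at the center then makes the estimator sensitive to the noise in all of their $n^{1/3}$ neighbors.

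Section 2 formulates the problem. Section 3 states the results and gives the main arguments, and Section 4 discusses their scope. The longer estimates are in the appendices.

### 1.1 General notations

- $N$: the dimension. $\sigma$: the kernel scale. $\bar\sigma$: the noise level.
- $\|\cdot\|$: the Euclidean or operator norm. $\|\cdot\|_F$: the Frobenius norm.
- $\mathcal E$: expectation. $\mathcal E_r$: expectation over $\omega\sim Normal(0,2r^{-2}I)$, so that $e^{-\|x\|^2/r^2}=\mathcal E_r[e^{\mathrm i\omega\cdot x}]$.
- $\hat X(\omega)=\sum_i e^{-\mathrm i\omega\cdot x_i}$. Transforms of measures use the same convention.
- $c,C$: positive constants depending only on $N$ and the kernel, unless stated otherwise. We write $P\asymp Q$ for $cQ\le P\le CQ$.

## 2 Problem formulation

Let $X=\{x_1,\dots,x_n\}$ consist of distinct points of $\mathbb R^N$. Let $y_j=x_j+\bar\sigma\eta_j$, with independent $\eta_j\sim Normal(0,I)$. By equivariance, we have taken the true translation to be zero. The estimators are any measurable global maximizers

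$$t_{KC}\in\arg\max_t\sum_{i,j}K(y_j-x_i-t),$$

$$t_{HD}\in\arg\max_t\max_{\mu^+,\mu^-}\sum_{i,j}\sqrt{\mu^+_{i,j}\mu^-_{i,j}}\;e^{-\|y_j-x_i-t\|^2/\sigma^2}.$$

Here $\mu^\pm\ge0$, the rows of $\mu^+$ sum to one, and the columns of $\mu^-$ sum to one. Put

$$\mathrm{LMSE}(t)=\lim_{\bar\sigma\to0}\frac{\mathcal E\|t\|^2}{\bar\sigma^2},\qquad L_n(K)=\sup_{|X|=n}\mathrm{LMSE}(t_{KC}).$$

We consider Gaussian scale mixtures

$$K(x)=K(0)+\int_0^\infty\big(e^{-\|x\|^2/r^2}-1\big)\,m(dr),\qquad 0<\int r^{-2}m(dr)<\infty,\tag{1}$$

where $m$ is a positive measure. Such a kernel is $C^2$ and strictly decreasing in $\|x\|$. Its negative Hessian

$$\kappa(x)=-\nabla^2K(x)=\int\frac2{r^2}\Big(I-\frac{2xx^\top}{r^2}\Big)e^{-\|x\|^2/r^2}m(dr)$$

tends to zero at infinity.

### 2.1 A formula for the local error

Define
$$W_j=\sum_i\kappa(x_j-x_i),\qquad A=\sum_jW_j .$$

**Lemma 1** *The matrix $A$ is positive definite, even if points are repeated. For distinct points,*

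$$\mathrm{LMSE}(t_{KC})=\sum_j\|A^{-1}W_j\|_F^2\ \ge\ \frac Nn=\mathrm{LMSE}(t_{HD}).\tag{2}$$

The proof (A.1) is the usual implicit function argument, as used for registration in [2]. The sum in (2) is continuous in the points. We may therefore use repeated points when bounding $L_n$ from below.

**Remark 1** In Section 4.1.1 of the manuscript version of [3], the Gaussian weights are replaced by their noiseless values before dividing by $\bar\sigma$. This drops their first-order variation. In our normalization, the resulting expression is $N\sum s_j^2/S^2$, where $s_j=\sum_ie^{-\|x_j-x_i\|^2/\sigma^2}$ and $S=\sum s_j\ge n$. Positive definiteness gives $s_j^2\le S$, so that expression never exceeds $N/\sqrt n$. Chen's inequality between the two methods remains valid by (2).

**Example 1** Take 40 points with unit spacing on the line and $\sigma=2$, as in the first experiment of [3]. The ratio of the two local errors is about $6.1$ by (2). The expression in Remark 1 gives about $1.01$.

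### 2.2 Types of kernels

Let $1<\nu\le\infty$ and $0<b\le1$. We say that $K$ has *type* $(\nu,b)$ if the following conditions hold.

- On $(0,1]$: if $\nu<\infty$, then $m$ has density $\asymp r^{2\nu-1}$. If $\nu=\infty$, then every negative power of $r$ is $m$-integrable.
- On $(1,\infty)$: if $b<1$, then $m$ has density $\asymp r^{-b-1}$. If $b=1$, then $r+r^{N-2}$ is $m$-integrable.

The Gaussian kernel, $m=\delta_\sigma$, has type $(\infty,1)$. The Matérn kernel, $m(dr)=r^{2\nu-1}e^{-r^2}dr$, has type $(\nu,1)$. For $b<1$, the kernel $(1+\|x\|^2)^{-b/2}$ has $m(dr)\propto r^{-b-1}e^{-1/r^2}dr$ and type $(\infty,b)$.

## 3 Comparison of the KC and HD models

### 3.1 MSE analysis

**Theorem 1** *For the Gaussian kernel, $L_n(K)\asymp n^{1/3}$. Hence*
$$\sup_{|X|=n}\frac{\mathrm{LMSE}(t_{KC})}{\mathrm{LMSE}(t_{HD})}\asymp n^{4/3},$$
*with constants depending only on $N$.*

For the Gaussian kernel, $L_n$ does not depend on $\sigma$, by scaling. Theorem 1 is thus a special case of the next result.

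**Theorem 2** *Let $K$ have type $(\nu,b)$, and put*
$$\beta=\min\Big\{\frac b{2+b},\ \frac{2b(\nu-1)-1}{2\nu+b}\Big\},$$
*omitting the second term when $\nu=\infty$. If $\nu\ne\frac32+\frac1b$, then $L_n(K)\asymp n^\beta$. If $\nu=\frac32+\frac1b$, then $cn^\beta/\log^2(2n)\le L_n(K)\le Cn^\beta$.*

**Theorem 3** *Every kernel (1) satisfies $L_n(K)\ge N/(9\sqrt n)$. The multiquadric kernel $K(x)=-\sqrt{1+\|x\|^2}$ satisfies $L_n(K)\le C/\sqrt n$.*

#### 3.1.1 The upper bound in Theorem 2

Let $a$ be the smallest eigenvalue of $A$. We measure how crowded $X$ is by

$$f_r(z)=\sum_ie^{-\|z-x_i\|^2/r^2},\qquad h_r=\sup_zf_r(z),\qquad H=h_1+\int h_{2r}\,r^{-2}m(dr).$$

**Lemma 2** *For every kernel (1), $\mathrm{LMSE}(t_{KC})\le CH/a$.*

*Proof* Let $G$ be the matrix with blocks $\kappa(x_j-x_i)$. It is positive semidefinite, since $\kappa(x)=\int\mathcal E_r[\omega\omega^\top e^{\mathrm i\omega\cdot x}]\,m(dr)$. Also
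$$\|\kappa(x)\|\le C\int e^{-\|x\|^2/(2r)^2}r^{-2}m(dr).$$
Bounding $\|G\|$ by the largest row sum of block norms gives $\|G\|\le CH$.

Let $U$ be the block column of $n$ identity matrices. Then $A=U^\top GU$ and
$$\sum_jW_j^2=U^\top G^2U\preceq\|G\|A.$$
By (2), the local error is at most $\|G\|\operatorname{Tr}A^{-1}\le CH/a$. □

Three effects keep the curvature $a$ from being small.

**Lemma 3** *For a kernel of type $(\nu,b)$ and every $X$:*

1. $a\ge c$;
2. $a\ge cnH^{2-2\nu}$, *if $\nu<\infty$*;
3. $a\ge cH^{2+b}n^{-b}$.

The first bound holds because the point-set has an edge. The second holds because a rough kernel resolves individual points. The third holds because a density with total mass $n$ cannot stay near its peak for long. The proof is in A.2.

Bounds 1 and 3 give
$$H/a\le C\min\{H,\ n^bH^{-1-b}\}\le Cn^{b/(2+b)}.$$
When $\nu<\infty$, bounds 2 and 3 give
$$H/a\le C\min\{H^{2\nu-1}/n,\ n^bH^{-1-b}\}\le Cn^{(2b(\nu-1)-1)/(2\nu+b)}.$$
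In each line, the minimum is largest when its two entries agree. Lemma 2 now gives $L_n(K)\le Cn^\beta$.

#### 3.1.2 The extremal point-sets

For points on the first coordinate axis, all $W_j$ are diagonal. Their first entries are the weights for the restriction $k$ of $K$ to that axis. It therefore suffices to work with $N=1$, where (2) reads $\sum W_j^2/A^2$.

If $\nu=\infty$, replace it in this subsection and in B.1 by a finite number greater than $\frac32+\frac1b$. This does not change $\beta$. Define

$$\alpha=\frac{1+b}{2\nu+b},\qquad \gamma=1-2\alpha(\nu-1)=\alpha(2+b)-b=\frac{2+3b-2b\nu}{2\nu+b}.$$

Then $0<\alpha<1$ and $\gamma<1$. Put $\Gamma_n=1$, $\log^2(2n)$ or $n^\gamma$, according as $\gamma<0$, $\gamma=0$ or $\gamma>0$.

For an integer $p\ge1$ and $0<s<p+1$, set

$$v(s)=\frac{s(p+1-s)}p,\qquad \rho(s)=v(s)^\alpha+p^{-2/(2+b)}v(s),\qquad x(s)=\int_{(p+1)/2}^s\frac{d\tau}{\rho(\tau)}.$$

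The points $x(1),\dots,x(p)$ have local density $\rho$. Let $\mu=\sum_{i=1}^p\delta_{x(i)}$.

Write $-k''(z)=\int\omega^2\hat k(\omega)e^{\mathrm i\omega z}d\omega$, with $\hat k\ge0$. The *energy* of a finitely supported measure is

$$\|\mu\|_*^2=-\iint k''(z-z')\,d\mu(z)\,d\mu(z')=\int\omega^2\hat k\,|\hat\mu|^2d\omega .$$

Thus $\|\cdot\|_*$ is a Hilbert norm, and the energy of a point-set is its curvature $A$.

**Lemma 4** *The measure constructed above satisfies $\|\mu\|_*^2\le C\Gamma_p$.*

This is proved in B.1. Given a large $n$, take $q=\lceil C_1\sqrt{\Gamma_n}\rceil$ and $p=n-q\ge n/2$. The constant $C_1$ is chosen below. Let $X$ consist of $x(1),\dots,x(p)$ and $q$ extra points at the origin. By Lemma 4,

$$A=\|\mu+q\delta_0\|_*^2\le Cq^2 .$$

Choose $r_0>0$ so that $-k''\ge|k''(0)|/2$ on $[-r_0,r_0]$. On the middle half of the index range,
$$\rho\asymp D:=n^\alpha+n^{b/(2+b)}.$$
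Since $D\to\infty$ and $D=o(n)$, at least $cD$ of the points lie in $[-r_0,r_0]$.

By Cauchy–Schwarz, $|k''*\mu|\le\|\delta_0\|_*\|\mu\|_*\le C\sqrt{\Gamma_n}$ everywhere, with $C$ independent of $C_1$. For $C_1$ large enough, each of these central points therefore has

$$W_j\ge q|k''(0)|/2-C\sqrt{\Gamma_n}\ge cq .$$

Consequently,
$$L_n(K)\ge\frac{cDq^2}{q^4}\ge\frac{cD}{\Gamma_n}.$$

For $\gamma\le0$, use $D\ge n^{b/(2+b)}$. For $\gamma>0$, use $D\ge n^\alpha$ and
$$\alpha-\gamma=\frac{2b(\nu-1)-1}{2\nu+b}.$$
Bounded values of $n$ are covered by $L_n\ge N/n$. This proves Theorems 1 and 2. □

For the Gaussian kernel with $\sigma=1$, the number $q$ is bounded and $\rho\le Cn^{1/3}$. After separating the repeated points slightly, we obtain sets $X_n\subset\mathbb R$ with

$$A\le C,\qquad \sum_jW_j^2\ge cn^{1/3},\qquad |X_n\cap[z,z+1]|\le Cn^{1/3}\ \text{ for all }z.\tag{3}$$

#### 3.1.3 The best kernel

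*Proof of Theorem 3* Place $q=\lceil\sqrt n\rceil$ points at the origin. Move the other points infinitely far from the origin and from each other. Since $\kappa$ vanishes at infinity, the sum in (2) tends to

$$N\,\frac{q^3+n-q}{(q^2+n-q)^2}\ge\frac{Nn^{3/2}}{(3n)^2}.$$

For the upper bound, the identity $\int_0^\infty(1-e^{-s/r^2})\,dr=\sqrt{\pi s}$ shows that the multiquadric has the form (1), with $m(dr)=\pi^{-1/2}e^{-1/r^2}dr$. This kernel is concave and $\kappa(0)=I$, so $a\ge n$. In A.3 we show that $H\le C\sqrt a$. Lemma 2 then bounds the local error by $C/\sqrt a\le C/\sqrt n$. □

### 3.2 Finite noise and random point-sets

The Gaussian example does not require infinitesimal noise.

**Theorem 4** *Let $N=1$ and let $K$ be Gaussian. There is an absolute constant $c>0$ such that, for all sufficiently large $n$, the set $\sigma X_n$ satisfies*
$$\Pr\big(|t_{KC}|\ge c\,n^{1/6}\bar\sigma\big)\ge\tfrac12\qquad\text{for every }0<\bar\sigma\le\sigma n^{-1/6}.$$

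At the upper end of this range, the noise tends to zero while the KC error remains at least a fixed fraction of $\sigma$, with probability at least one half. On the same data, matching the centroids has root mean square error $\bar\sigma/\sqrt n$. The proof is in B.2.

A polynomial loss also occurs for random point-sets, at a suitable kernel scale.

**Proposition 1** *Let the points be independent samples from a compactly supported $C^1$ density $g$ on $\mathbb R^N$. Use the Gaussian kernel with $\sigma=n^{-1/(N+2)}$. For each $\varepsilon>0$ there is $c=c(g,\varepsilon)>0$ such that, for all large $n$, with probability at least $1-\varepsilon$,*
$$\mathrm{LMSE}(t_{KC})\ge c\,n^{2/(N+2)}\,\mathrm{LMSE}(t_{HD}).$$

The proof is in B.3.

### 3.3 Robustness against outliers

Let the kernel be Gaussian. As in [3], take noiseless data and add to $X$ an outlier at $z$ with weight $\varepsilon$. The influence function is $\mathrm{IF}(z)=\lim_{\varepsilon\to0}t/\varepsilon$.

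If $z$ has a unique nearest point $x_*$ in $X$, then [3, Section 4.2] gives
$$\mathrm{IF}_{HD}(z)=n^{-1}(x_*-z)\,e^{-2\|z-x_*\|^2/\sigma^2}.$$
Its norm is at most $\sigma/(2\sqrt e\,n)$. In the worst case, KC gains nothing from the number of points.

**Proposition 2** *For the Gaussian kernel and every $n$,*
$$c\sigma\le\sup_{|X|=n}\sup_z\|\mathrm{IF}_{KC}(z)\|\le2\sigma,$$
*where $c$ is an absolute constant.*

*Proof* Take $\sigma=1$. The outlier adds $\varepsilon f_1(z+t)$ to the objective. The argument of A.1 gives $d:=\mathrm{IF}_{KC}(z)=A^{-1}\nabla f_1(z)$. Hence
$$d^\top Ad=\mathcal E_1\big[\mathrm i(d\cdot\omega)\hat Xe^{\mathrm i\omega\cdot z}\big]\le(d^\top Ad)^{1/2},$$
so $d^\top Ad\le1$. In A.2 we show that $a\ge2e^{-2}$, which gives $\|d\|\le e/\sqrt2<2$.

For the lower bound, put $X_n$ on the first axis and place $z$ one unit beyond its last point. All terms of $\partial_1f_1(z)$ have the same sign, and one has magnitude $2/e$. The matrix $A$ is diagonal, with $A_{11}\le C$ by (3). Thus $\|d\|\ge c$. For bounded $n$, any collinear set will do. □

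## 4 Discussion and conclusion

The worst cases above are taken for a kernel chosen before the point-set. For a fixed set of distinct points, letting $\sigma\to0$ makes the Gaussian LMSE tend to $N/n$. The scale must then be small compared with the spacing, whereas wide kernels are used to enlarge the range of convergence.

The value $N/n$ for HD is a small-noise limit, and we make no claim about HD at finite noise. We have not treated rotations or non-rigid maps, and a logarithmic gap remains in the critical case of Theorem 2.

For translations, the size of Chen's comparison is now determined up to constants. Estimating correspondences can reduce the local error of Gaussian KC by a factor of order $n^{4/3}$, and never by more. Changing the kernel within (1) can lower this factor to order $\sqrt n$, and no further.

## A Mathematical properties

### A.1 Proof of Lemma 1

Let $F_0$ be the noiseless KC objective. For $t\ne0$ and $u\ne0$,

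$$F_0(0)-F_0(t)=\int\mathcal E_r\big[|\hat X|^2(1-\cos\omega\cdot t)\big]m(dr)>0,$$

$$u^\top Au=\int\mathcal E_r\big[(u\cdot\omega)^2|\hat X|^2\big]m(dr)>0,$$

because $\hat X$ does not vanish near the origin.

Write $y_j=x_j+\xi_j$ and $\xi=(\xi_1,\dots,\xi_n)$. If $t$ lies outside the convex hull of the differences $y_j-x_i$, projecting it onto that hull increases every term of the objective. So maximizers exist and satisfy $\|t\|\le\operatorname{diam}X+\|\xi\|$. By compactness, they tend to zero as $\xi\to0$.

The implicit function theorem, applied to $\sum_{i,j}\nabla K(x_j+\xi_j-x_i-t)=0$, now gives
$$t_{KC}=A^{-1}\sum_jW_j\xi_j+o(\|\xi\|).$$
Together with the preceding bound, this gives $\|t_{KC}\|\le C_X\|\xi\|$ for all $\xi$. Dominated convergence yields the first equality in (2). The inequality follows from $\sum_jA^{-1}W_j=I$ and Cauchy–Schwarz.

The HD objective is continuous, and the same projection argument applies to it. At $\xi=0$ it is at most $n$, with equality only if $X+t=X$, that is, only if $t=0$.

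Near $(t,\xi)=(0,0)$, the points $x_j+t$ and $y_j$ are mutual nearest neighbors. The closest point property [3, Section 2.1] states that identity correspondences are then optimal. The objective therefore equals $\sum_je^{-\|\xi_j-t\|^2/\sigma^2}$. Repeating the argument above gives $t_{HD}=n^{-1}\sum_j\xi_j+o(\|\xi\|)$ and the value $N/n$. □

### A.2 Proof of Lemma 3

Let $u$ be a unit eigenvector of $A$ for the eigenvalue $a$. Define

$$w_r(z)=\sum_i\Big(1-\frac{2(u\cdot(z-x_i))^2}{r^2}\Big)e^{-\|z-x_i\|^2/r^2},\qquad a_r=\sum_jw_r(x_j).$$

In Fourier form,
$$w_r(z)=\tfrac{r^2}2\mathcal E_r\big[(u\cdot\omega)^2\hat Xe^{\mathrm i\omega\cdot z}\big],\qquad a_r=\tfrac{r^2}2\mathcal E_r\big[(u\cdot\omega)^2|\hat X|^2\big].$$
The definition of $A$ and Cauchy–Schwarz give

$$a=2\int a_r\,r^{-2}m(dr),\qquad w_r(z)^2\le a_r.\tag{4}$$

Since $|u\cdot(z-x_i)|\le\|z-x_i\|$, we have $w_r\ge-r^2\partial_r(f_r/r)$. Integrating in $r$,

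$$\frac{f_s(z)}s\le\frac{f_R(z)}R+\int_s^Rw_r(z)\,r^{-2}dr\qquad(0<s<R).\tag{5}$$

We also use

$$1\le h_r\le n,\qquad h_r\le h_s\le(s/r)^Nh_r\quad(r\le s).\tag{6}$$

The last inequality holds because $f_s$ is $(s/r)^N$ times a Gaussian average of $f_r$.

*Bound 1.* Let $x_*$ maximize $u\cdot x_i$, and put $z=x_*+ru$. Every term of $w_r(z)$ is negative, and the term for $x_*$ equals $-1/e$. By (4), $a_r\ge e^{-2}$ for all $r$. Hence $a\ge2e^{-2}\int r^{-2}m(dr)$.

*Bound 2.* In (5), take $s=1/(2H)$ and $R=1$, and sum over $z=x_1,\dots,x_n$. Since $f_s(x_j)\ge1$ and $f_1(x_j)\le H$, we get $\int_s^1a_rr^{-2}dr\ge nH$. Therefore
$$a\ge c\int_s^1a_r\,r^{2\nu-3}dr\ge cs^{2\nu-1}nH\ge cnH^{2-2\nu}.$$

*Bound 3 for $b<1$.* For $1\le s<R$, (4) and (5) give
$$\frac{h_s}s\le\frac nR+\Big(\int_1^\infty a_r\,r^{-3-b}dr\Big)^{1/2}\Big(\int_0^Rr^{b-1}dr\Big)^{1/2}\le\frac nR+C\sqrt a\,R^{b/2}.$$
The resulting bound is trivially true for $R\le s$ as well. Choosing $R^{1+b/2}=n/\sqrt a$ gives
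$$h_s\le Cs\,(n^ba)^{1/(2+b)}\qquad(s\ge1).$$
For $s<1$, use $h_s\le h_1$. Since $\int(1+r)r^{-2}m(dr)<\infty$, it follows that $H\le C(n^ba)^{1/(2+b)}$.

*Bound 3 for $b=1$.* We first prove an inequality of Nash type [10]:

$$h_r^3\le8\pi n\,a_r.\tag{7}$$

By scaling, take $r=1$. The variable $\theta=u\cdot\omega$ has density at most $1/(2\sqrt\pi)$, and $\int|e^{\mathrm i\tau\theta}-1|^2\theta^{-2}d\theta=2\pi|\tau|$. Thus
$$|f_1(z+\tau u)-f_1(z)|^2\le\mathcal E_1\big[\theta^2|\hat X|^2\big]\;\mathcal E_1\big[|e^{\mathrm i\tau\theta}-1|^2\theta^{-2}\big]\le2\sqrt\pi\,a_1|\tau|.$$
So $f_1(z+\tau u)\ge f_1(z)/2$ whenever $|\tau|\le f_1(z)^2/(8\sqrt\pi a_1)$. On the other hand, $\int f_1(z+\tau u)\,d\tau\le\sqrt\pi\,n$. These two facts give (7).

By (6), $h_r\ge\min(1,r)^Nh_1$, so (4) and (7) give $a\ge ch_1^3/n$. Also $h_{2r}\le(1+2r)^Nh_1$, so the moment condition on $m$ gives $H\le Ch_1$. Hence $a\ge cH^3/n$. □

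### A.3 The multiquadric kernel

Equations (4)–(6) hold for every kernel (1). For the multiquadric, $m$ has density bounded below on $[1,\infty)$. Letting $R\to\infty$ in (5), we obtain, for $s\ge1$,
$$\frac{h_s}s\le\Big(\int_1^\infty a_r\,r^{-2}dr\Big)^{1/2}\Big(\int_s^\infty r^{-2}dr\Big)^{1/2}\le C\sqrt{a/s}.$$
Thus $h_{2r}\le C(1+\sqrt r)\sqrt a$ for all $r$. Since $\int(1+\sqrt r)\,r^{-2}m(dr)<\infty$, we get $H\le C\sqrt a$. □

## B Proofs

### B.1 Proof of Lemma 4

We have $\hat k(\omega)=(2\sqrt\pi)^{-1}\int re^{-r^2\omega^2/4}m(dr)$. Splitting the integral at $r=1$ and using the conditions of Section 2.2 gives

$$\hat k(\omega)\le C\min\{|\omega|^{b-1},\ |\omega|^{-2\nu-1}\}.\tag{8}$$

*Decomposition.* Choose a smooth $\chi\ge0$, supported in $[1/2,2]$, with $\sum_M\chi(v/M)=1$ for $v\ge1$, where $M=1,2,4,\dots$. Put $\chi_M(s)=\chi(v(s)/M)$, extended by zero outside $(0,p+1)$.

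Since $1\le v(i)\le p$ for $i=1,\dots,p$,
$$\mu=\sum_{M\le2p}\mu_M,\qquad\mu_M=\sum_i\chi_M(i)\,\delta_{x(i)}.$$

Write $\rho_M=M^\alpha+p^{-2/(2+b)}M$ and $\ell=M/\rho_M$. We have
$$v(s)\ge\tfrac12\min(s,p+1-s),\qquad |v'|\le2,\qquad |v''|=2/p.$$
So the support of $\chi_M$ has length at most $CM$ and contains at most $CM$ integers. On this support,

$$x'\asymp\frac1{\rho_M},\qquad|x^{(j+1)}|\le\frac C{\rho_MM^j},\qquad|\chi_M^{(j)}|\le\frac C{M^j}\qquad(j=1,2).\tag{9}$$

The atoms of $\mu_M$ are at least $c/\rho_M$ apart.

*Low frequencies.* Here we use the method of non-stationary phase [11, Chapter VIII]. Fix $c_0>0$ so that $|\omega x'|\le\pi$ on the support whenever $|\omega|\le c_0\rho_M$. By Poisson summation,
$$\hat\mu_M(\omega)=\sum_{l\in\mathbb Z}\int\chi_M(s)\,e^{-\mathrm i\psi_l(s)}ds,\qquad\psi_l(s)=\omega x(s)+2\pi ls.$$

For $0<|\omega|\le c_0\rho_M$, we have $|\psi_l'|\ge\lambda_l$, where $\lambda_0=c|\omega|/\rho_M$ and $\lambda_l=\pi|l|$ for $l\ne0$. By (9), $|\psi_l''|\le C\lambda_l/M$ and $|\psi_l'''|\le C\lambda_l/M^2$.

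Two integrations by parts bound the $l$th integral by $CM(M\lambda_l)^{-2}$. Sum over $l$, using $\ell|\omega|\le c_0M$, and combine with the trivial bound $|\hat\mu_M|\le CM$. This gives
$$|\hat\mu_M(\omega)|\le CM\min\{1,(\ell|\omega|)^{-2}\}.$$
By (8), these frequencies contribute at most $CM^2\ell^{-2-b}=C\rho_M^{2+b}M^{-b}$ to $\|\mu_M\|_*^2$.

*High frequencies.* For $T\ge c_0\rho_M$, the separation of the atoms gives a bound of large sieve type [9]:
$$\int_{|\omega|\le T}|\hat\mu_M|^2\le e\int e^{-\omega^2/T^2}|\hat\mu_M|^2=e\sqrt\pi\,T\sum_{i,j}\chi_M(i)\chi_M(j)\,e^{-T^2(x(i)-x(j))^2/4}\le CTM.$$
Sum over dyadic ranges of $|\omega|>c_0\rho_M$, using (8) and $\nu>1$. These frequencies contribute at most $CM\rho_M^{2-2\nu}$.

*Summation.* By the definitions of $\alpha$, $\gamma$ and $\rho_M$,
$$\|\mu_M\|_*^2\le C\big(\rho_M^{2+b}M^{-b}+M\rho_M^{2-2\nu}\big)\le C\big(M^\gamma+(M/p)^2\big).$$
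The triangle inequality now gives
$$\|\mu\|_*\le C\sum_{M\le2p}\big(M^{\gamma/2}+M/p\big)\le C\sqrt{\Gamma_p}.\qquad□$$

### B.2 Proof of Theorem 4

Take $\sigma=1$ and write $f=f_1$, so that $W_j=-f''(x_j)$. The estimator is a zero of
$$Z(t)=\sum_jf'(y_j-t).$$

For $1\le l\le5$, Plancherel's theorem and (3) give
$$\int|f^{(l)}|^2=2\pi\int\omega^{2l}\hat k^2|\hat X|^2\le CA\le C.$$
On a unit interval, $\sup\varphi^2\le C\int(\varphi^2+\varphi'^2)$. The counting bound in (3) therefore gives

$$\sum_jf^{(l)}(x_j+s)^2\le Cn^{1/3}\qquad(s\in\mathbb R,\ 1\le l\le4).\tag{10}$$

We use the Gaussian Poincaré inequality $\operatorname{Var}\varphi(\eta)\le\mathcal E[\varphi'(\eta)^2]$ for standard normal $\eta$ [4]. By independence and (10), both $Z'(t)$ and $Z''(t)$ have variance at most $C\bar\sigma^2n^{1/3}\le C$.

The mean
$$\bar Z(t)=\mathcal EZ(t)=\int\mathrm i\omega\,\hat k\,|\hat X|^2e^{-\bar\sigma^2\omega^2/2}e^{-\mathrm i\omega t}d\omega$$
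satisfies $\bar Z(0)=0$ and $|\bar Z'|\le A$. Consequently,
$$B:=\sup_{|t|\le1}|Z'(t)|\le A+|(Z-\bar Z)'(0)|+\int_{-1}^1|(Z-\bar Z)''|$$
has bounded expectation. By Markov's inequality, $B\le C$ with probability at least $3/4$.

Next write $Z(0)=\bar\sigma\sum_jf''(x_j)\eta_j+Q$. By (3), the first term is normal with standard deviation at least $c\bar\sigma n^{1/6}$. The remainder $Q$ has mean zero. By the Poincaré inequality and (10) with $l=3$,
$$\operatorname{Var}Q\le\bar\sigma^2\,\mathcal E\sum_j\big(f''(x_j+\bar\sigma\eta)-f''(x_j)\big)^2\le C\bar\sigma^4n^{1/3}.$$
Since $\bar\sigma\le n^{-1/6}$, for large $n$ we have $|Z(0)|\ge c\bar\sigma n^{1/6}$ with probability at least $3/4$.

Both events hold with probability at least $1/2$. On their intersection, every zero $t$ of $Z$ satisfies
$$|t|\ge\min\{1,\ |Z(0)|/B\}\ge c\bar\sigma n^{1/6}.\qquad□$$

### B.3 Proof of Proposition 1

Constants here may depend on $g$. Multiply $\kappa$ by $\sigma^2/2$, so that $\kappa(0)=I$. This does not affect (2). Integration by parts gives
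$$\mathcal E\operatorname{Tr}A=nN+n(n-1)\frac{\sigma^2}2\iint e^{-\|x-x'\|^2/\sigma^2}\,\nabla g(x)\cdot\nabla g(x')\,dx\,dx'\le nN+Cn^2\sigma^{N+2}\le Cn.$$
Thus $\|A\|\le Cn/\varepsilon$ with probability at least $1-\varepsilon/3$.

Fix a closed ball near which $g$ is bounded below. With probability tending to one, it contains at least $cn$ of the points.

Condition on $x_j$ lying at a given position in this ball. Then $(W_j)_{11}-1$ is a sum of $n-1$ independent, identically distributed, bounded variables. Each has variance $\asymp\sigma^N$ and third absolute central moment at most $C\sigma^N$. The Berry–Esseen theorem [6] gives
$$\Pr\big(|(W_j)_{11}|\le\delta\sqrt{n\sigma^N}\ \big|\ x_j\big)\le C\delta+C(n\sigma^N)^{-1/2},$$
and $n\sigma^N\to\infty$.

Choose $\delta$ small in terms of $\varepsilon$. By Markov's inequality, with probability at least $1-2\varepsilon/3$ for large $n$, at least $cn$ indices have $|(W_j)_{11}|>\delta\sqrt{n\sigma^N}$. When both events hold,
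$$\mathrm{LMSE}(t_{KC})\ge\frac{\sum_j\|W_j\|_F^2}{\|A\|^2}\ge c\,\delta^2\varepsilon^2\sigma^N.$$
Dividing by $N/n$ completes the proof. □

## References

1. F.-X. Briol, A. Barp, A. B. Duncan, and M. Girolami. Statistical inference for generative models with maximum mean discrepancy. arXiv:1906.05944, 2019.
2. A. Censi. An accurate closed-form estimate of ICP's covariance. *ICRA*, 2007.
3. P. Chen. A novel kernel correlation model with the correspondence estimation. *J. Math. Imaging Vis.*, 39:100–120, 2011. Section numbers and formulas cited here refer to the manuscript version.
4. H. Chernoff. A note on an inequality involving the normal distribution. *Ann. Probab.*, 9:533–535, 1981.
5. R. Crane, F. Afzal Maken, N. Lawrance, S. Funiak, K. Khosoussi, M. Xu, and R. Tsuchida. Scalable and differentiable point-cloud registration using maximum mean discrepancy. *ICML*, 2026. arXiv:2606.27818.
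6. W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II. Wiley, 1971.
7. B. Jian and B. C. Vemuri. A robust algorithm for point set registration using mixture of Gaussians. *ICCV*, 2:1246–1251, 2005.
8. M. Liero, A. Mielke, and G. Savaré. Optimal entropy-transport problems and a new Hellinger–Kantorovich distance between positive measures. *Invent. Math.*, 211:969–1117, 2018.
9. H. L. Montgomery. The analytic principle of the large sieve. *Bull. Amer. Math. Soc.*, 84:547–567, 1978.
10. J. Nash. Continuity of solutions of parabolic and elliptic equations. *Amer. J. Math.*, 80:931–954, 1958.
11. E. M. Stein. *Harmonic Analysis*. Princeton University Press, 1993.
12. Y. Tsin and T. Kanade. A correlation-based approach to robust point set registration. *ECCV*, 3:558–569, 2004.
13. E. Vural and P. Frossard. Analysis of descent-based image registration. arXiv:1302.3785, 2013.
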